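# The Price of Holomorphy in Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against adversarial examples can only be as good as the best hypothesis available to it. Barati, Safabakhsh and Rahmati proposed obtaining robust classifiers from holomorphic functions. We determine, up to a factor $\sqrt{\log d}$, how much robustness such classifiers can guarantee. Let two compact classes in $\mathbb C^d$ lie at distance $\Delta$. For every distribution on them and every $k\le d$, we construct a holomorphic polynomial classifier with $k$ outputs that withstands perturbations of order $\Delta\sqrt{k/(d\log d)}$ on 99% of the samples. The shape, cardinality and diameter of the classes play no role. Concentric spheres show that no holomorphic map with $k$ outputs can guarantee more than order $\Delta\sqrt{k/d}$, however it is trained or read out. For convex readouts with arbitrarily many outputs, the bounds meet at $\Delta/\sqrt d$. The construction uses Gaussian entire functions to produce polynomially convex sets that contain most samples and avoid a wall between the classes.

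## 1 Introduction

Accurate classifiers can often be made to fail by small changes to their input. The fault may lie with the learning rule, which has missed a robust hypothesis, or with the hypothesis class, which contains none. Better training can only repair the first fault.

Gilmer et al. (2018) showed on concentric spheres that a small test error forces nearby adversarial examples. Barati et al. (2022) proposed classifying by the real part of a holomorphic function, and argued that minimizing its Dirichlet energy gives a robust learner. In contrast, Voigtlaender (2023) showed that networks with holomorphic activations are not universal approximators. A classifier only needs the correct sign near most samples, so this leaves open how much robustness holomorphy costs.

In this paper, we measure that cost. The following table gives the best attainable robustness radius at a fixed robust risk $\varepsilon\in(0,1/2)$, up to constants depending only on $\varepsilon$.

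| Classifier | Task | Radius |
|---|---|---|
| Unrestricted | worst case | $\Delta$ |
| Holomorphic, $k\le d$ outputs | worst case | between $\Delta\sqrt{k/(d\log d)}$ and $\Delta\sqrt{k/d}$ |
| Holomorphic, convex readout, any number of outputs | worst case | $\Delta/\sqrt d$ |
| Holomorphic, $k\le d$ outputs | spheres of radii $a<b$ | $\min\{b-a,\sqrt{k(b^2-a^2)/d}\}$ |

We first establish the obstruction on a toy problem, using a variant of an inequality of Klartag (2018). Our main contribution is the converse: no task is substantially harder than this toy problem. We prove it for tasks in a ball and then remove the restriction on the diameter.

## 2 Preliminaries

This section defines the quantity under study and states the classical results we use. Throughout, $d\ge2$ and $0<\varepsilon<1/2$. We write $\langle z,w\rangle=\sum_j z_j\bar w_j$, $B(z,r)$ for the closed Euclidean ball, and $S^r=S+B(0,r)$. Polynomials are holomorphic, and $c,C$ are positive absolute constants.

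**Definition 2.1 (task).** A task with separation $\Delta>0$ consists of compact sets $K_+,K_-\subset\mathbb C^d$ at distance at least $\Delta$ and a Borel probability measure $\mu$ on $K=K_+\cup K_-$. Its labeling function is $t=\pm1$ on $K_\pm$.

**Definition 2.2 (robust risk).** A sample $z\in K$ is $r$-robust for a continuous real function $u$ if $t(z)u(w)>0$ for all $w\in B(z,r)$. The robust risk $\mathcal R_r(u)$ is the $\mu$-measure of the samples that are not $r$-robust.

**Definition 2.3 (holomorphic classifier).** A holomorphic classifier with $k$ outputs is a function $u=g\circ f$. Here $f$ is a holomorphic map from a neighborhood of the convex hull of $K^r$ to $\mathbb C^k$, and the readout $g:\mathbb C^k\to\mathbb R$ is continuous. The classifier is polynomial if $f$ is.

Our constructions use two readouts. The *maximum* is $\max_j\Re\zeta_j$, which is convex. The *median* is the $\lceil k/2\rceil$-th largest of the numbers $\Re\zeta_j$. It has the sign shared by a strict majority of them, whenever there is one. For $k=1$ both give the classifier $\Re f$ of Barati et al. (2022).

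**Definition 2.4 (price of holomorphy).** $P_k(d,\varepsilon)$ is the infimum of all $\kappa$ such that every task in $\mathbb C^d$ with separation $\Delta$ has a holomorphic classifier with $k$ outputs and $\mathcal R_{\Delta/\kappa}\le\varepsilon$. We define $P_{\rm cvx}(d,\varepsilon)$ in the same way, allowing any number of outputs but only convex readouts.

Without holomorphy the price is 2, since $\operatorname{dist}(\cdot,K_-)-\operatorname{dist}(\cdot,K_+)$ has zero robust risk for every $r<\Delta/2$.

A compact set $L$ is *polynomially convex* if for every $w\notin L$ some polynomial $p$ satisfies $|p(w)|>\max_L|p|$. Closed balls are polynomially convex, and so are planar compact sets with connected complement. We use three classical theorems.

- **Oka–Weil**, or Runge in one variable (Stout, 2007). A function holomorphic near a polynomially convex compact set is a uniform limit of polynomials on that set.
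- **Sudakov–Fernique** (Vershynin, 2018). If continuous centered Gaussian processes on a compact metric space satisfy $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all $s,s'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Parametric transversality** (Guillemin and Pollack, 1974). If $0$ is a regular value of a smooth map $h(A,w)$, then it is a regular value of $h(A,\cdot)$ for almost every $A$.

## 3 The limits of holomorphic hypotheses

We begin with a toy problem, the complex version of the dataset of Gilmer et al. (2018).

**Definition 3.1 (spheres task).** For $0\le a<b$, the spheres task has $K_+=\{|z|=a\}$ and $K_-=\{|z|=b\}$. Each class carries a uniform measure of mass $1/2$.

By Hartogs' theorem, a domain of holomorphy that contains a sphere contains the ball it bounds. The requirement on the domain of $f$ therefore costs nothing in this task.

A readout is constant on each fiber of $f$. The next lemma says that the fiber through an inner sample passes close to much of the outer sphere. Let $\omega_x$ be the harmonic measure of $\{|z|=b\}$ seen from $x$.

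**Lemma 3.2.** Let $f$ be holomorphic near $B(0,b+r)$ with values in $\mathbb C^k$, $k\le d$, and let $|x|=a<b$. If $S\subset\{|z|=b\}$ is compact and $f(x)\notin f(S^r)$, then
$$\omega_x(S)\le\frac{k(b^2-a^2)}{dr^2}.$$

**Theorem 3.3.** On the spheres task, every holomorphic classifier with $k\le d$ outputs satisfies
$$\mathcal R_r(u)\ge\frac12\Big(1-\frac{k(b^2-a^2)}{dr^2}\Big).$$
If the readout is convex, this holds with $k$ replaced by $1$, for any number of outputs.

For example, take $a=1$ and $b=1.3$. A real quadratic has zero robust risk for all $r<0.15$. Every classifier $\Re f$ has robust risk above $0.46$ at $r=3/\sqrt d$. This includes minimizers of the Dirichlet energy, with any amount of training data.

The obstruction persists when all samples lie on the boundary of the unit ball. Let $d$ be even and $k\le d/2$, and let the classes be equally likely and uniform on the unit spheres of two orthogonal subspaces of dimension $d/2$. The separation is $\sqrt2$. One class has $t\,u(0)\le0$, and Lemma 3.2 applied in its subspace with $x=0$ gives $\mathcal R_r(u)\ge\frac12\big(1-2k/(dr^2)\big)$.

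## 4 Robust classification in a ball

We now construct classifiers that approach this limit. The plan is to find polynomially convex sets that contain most perturbed samples and miss a wall between the classes. The label is locally constant near such a set, so the Oka–Weil theorem approximates it by a polynomial.

**Definition 4.1 (Gaussian entire function).** For $\lambda>0$, let
$$F(z)=\sum_{\alpha\in\mathbb N^d}\xi_\alpha\frac{\lambda^{|\alpha|/2}z^\alpha}{\sqrt{\alpha!}},$$
where the $\xi_\alpha$ are independent standard complex Gaussians. Thus $\mathbb EF(z)\overline{F(w)}=e^{\lambda\langle z,w\rangle}$. For any entire $h$, put $h^*(z)=|h(z)|e^{-\lambda|z|^2/2}$.

Fix $\eta=\varepsilon/100$ and independent copies $F_1,\dots,F_k$ of $F$.

**Definition 4.2 (good sample).** $F_j$ is *typical* at $w$ if
$$F_j(w)\notin(-\infty,0]\qquad\text{and}\qquad \eta/2<F_j^*(w)<2/\eta.$$
A point $z$ is *good* if, at every $w\in B(z,r)$, more than half of $F_1,\dots,F_k$ are typical.

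The majority may change with $w$. This freedom gains the factor $\sqrt k$: an adversary may be able to spoil any one function, but cannot spoil half of them at once.

**Lemma 4.3.** Let $k=1$ or $8\le k\le d$, and let $r\le\eta^3\sqrt{k/(\lambda d)}$. Fix $z\in\mathbb C^d$, with $\lambda r|z|\le\eta$ if $k=1$. Then $z$ is good with probability at least $1-54\eta$.

**Lemma 4.4.** If $k\le d$ and $\sqrt\lambda R\le d+1$, then $\mathbb E\max_j\max_{B(0,R)}F_j^*\le4d^2$.

For $n\ge2$, let $T_n=\{\zeta\in\mathbb C:1/n\le|\zeta|\le n,\ |\arg\zeta|\le\pi-1/n\}$. These sets have connected complements, and their interiors increase to $\mathbb C\setminus(-\infty,0]$.

**Lemma 4.5.** For every entire $F$, closed ball $B$, nonempty set $E\subset\mathbb C^d$ and $M>0$, the set
$$L(F,E)=\Big\{w\in B:\ F(w)\in T_n,\ \ F^*(w)\ge Me^{-\lambda\operatorname{dist}(w,E)^2/2}\Big\}$$
is polynomially convex.

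The wall $E$ is arbitrary. On $E$ the threshold is $M$, which we choose too high for $F^*$ to reach. At distance $1/4$ from $E$ it is already below typical values when $\lambda$ is of order $\log(M/\eta)$.

**Proposition 4.6.** Consider either of the following settings.

(a) $k=1$ or $8\le k\le d$, and $M=4d^2/\eta$. Classifiers have $k$ outputs and the median readout.

(b) $k=1$ and $M=2/\eta$. Classifiers have any finite number of outputs and the maximum readout.

Put
$$\lambda=32\log(2M/\eta),\qquad r=\eta^3\sqrt{k/(\lambda d)},\qquad R_0=dr/\eta^3.$$
Every task with separation $1$ in a ball of radius $R_0$ has a polynomial classifier of the stated type with $\mathcal R_r\le56\eta$.

On the toy problem, the growth of $F$ distinguishes the classes by itself, and no logarithm is lost.

**Theorem 4.7.** Let $1\le k\le d$ and $r_*=\min\{b-a,\sqrt{k(b^2-a^2)/d}\}$. The spheres task has a polynomial classifier with $k$ outputs, the median readout and $\mathcal R_{c_\varepsilon r_*}\le\varepsilon$, where $c_\varepsilon>0$ depends only on $\varepsilon$. No holomorphic classifier with $k$ outputs has $\mathcal R_r\le\varepsilon$ for $r>r_*/\sqrt{1-2\varepsilon}$.

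## 5 Robust classification of arbitrary tasks

In this section, we cut a large task into small ones and join their classifiers. The cuts need care, because even three disjoint polydisks can have a union that is not polynomially convex (Kallin, 1965). We remove one spherical cap at a time, so that every join takes place across a hyperplane.

Fix $r>0$ and one of the two types of polynomial classifier in Proposition 4.6. Let $\psi(R)$ be the supremum of $\inf_u\mathcal R_r(u)$ over all tasks with separation $1$ that lie in a ball of radius $R$.

**Lemma 5.1.** For every $R>0$, we have $\psi(R)\le\psi(\sqrt3R/2)+6\sqrt{dr/R}$.

The losses form a geometric series, so their total is bounded independently of the diameter. This gives our main result.

**Theorem 5.2.** Consider any task in $\mathbb C^d$ with separation $\Delta$.

(a) For each $1\le k\le d$, a polynomial classifier with $k$ outputs and the median readout has $\mathcal R_r\le\varepsilon$ at
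$$r=c\,\varepsilon^3\Delta\sqrt{\frac{k}{d\log(d/\varepsilon)}}.$$

(b) A polynomial classifier with the maximum readout has $\mathcal R_r\le\varepsilon$ at $r=c\,\varepsilon^3\Delta/\sqrt{d\log(1/\varepsilon)}$.

Moreover,
$$\sqrt{\frac{(1-2\varepsilon)d}{k}}\le P_k(d,\varepsilon)\le\frac C{\varepsilon^3}\sqrt{\frac{d\log(d/\varepsilon)}k},$$
$$\sqrt{(1-2\varepsilon)d}\le P_{\rm cvx}(d,\varepsilon)\le\frac C{\varepsilon^3}\sqrt{d\log(1/\varepsilon)}.$$

## 6 Conclusion

We showed that the classifiers of Barati et al. (2022) lose a factor $d^{1/2+o(1)}$ in worst-case robustness radius. No learning rule avoids this loss, and no task forces a larger one. With $k$ outputs and a majority vote the loss falls by $\sqrt k$, which is optimal up to a factor $\sqrt{\log d}$. With a convex readout it remains of order $\sqrt d$, however many outputs are used.

We have not decided whether the factor $\sqrt{\log d}$ is necessary. It enters only through Lemma 4.4. Our constructions also give no bound on the degree or the Dirichlet energy, and we do not claim that minimizing the energy attains the optimal radius.

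## A Comparison with the literature

Barati et al. (2022) call a learner robust when its output stabilizes uniformly as the training set grows. That notion does not specify an attack radius, and Theorem 3.3 limits the radius that can follow from it. Barati et al. (2023) study a topological obstruction to patching local classifiers. Their obstruction and that of Voigtlaender (2023) are qualitative.

The bound of Gilmer et al. (2018) applies to every model and finds adversarial examples on the data manifold, but it becomes vacuous as the test error tends to zero. Theorem 3.3 allows attacks to leave the manifold and is independent of the test error. Theorem 5.2 shows that this error can be arbitrarily small.

The closest work to Section 3 is that of Klartag (2018). For entire $f:\mathbb C^d\to\mathbb C^k$, he proved that the $r$-neighborhood of the fiber through the origin has at least the standard Gaussian measure of the $r$-neighborhood of $\mathbb C^{d-k}$. Akopyan and Karasev (2018) extended this to radial measures for homogeneous maps. The scale $\sqrt{k/d}$ of the obstruction comes from this line of work. Lemma 3.2 is a cruder estimate suited to our task, proved with the barrier method of Calabi (1958).

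We know of no earlier guarantee of the strength of Theorem 5.2. The classical route applies Runge's theorem in each coordinate on a randomly shifted grid. Its cubes have side about $\Delta/\sqrt d$, and a ball can be cut in $2d$ directions. This gives only $r$ of order $\Delta/d^{3/2}$.

Several ingredients of our construction are known. The translation invariance of $F$ is standard (Hough et al., 2009). Holomorphic or nearly holomorphic functions of controlled size relative to a weight are central to Ryll and Wojtaszczyk (1983) and Donaldson (1996). The Gaussian comparison in Lemma 4.3 follows the usual proof of Chevet's inequality. Lemma 5.1 combines random caps (Karger et al., 1998), a random threshold (Calinescu et al., 2001) and the simplest case of Kallin's separation lemma.

## B Proof of the theorems

We write $e_a(w)=\exp(\lambda\langle w,a\rangle-\lambda|a|^2/2)$, so that $e_a^*(w)=e^{-\lambda|w-a|^2/2}$. For fixed $z$, put
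$$G_j(v)=F_j(z+v)/e_z(z+v).\tag{1}$$
Its covariance is $e^{\lambda\langle v,v'\rangle}$. Hence $G_1,\dots,G_k$ are again independent copies of $F$, and $G_j^*(v)=F_j^*(z+v)$.

### B.1 Lemma 3.2

*Proof.* Let $f$ be holomorphic on an open ball $X\supset B(0,b+r)$. For a complex $k\times d$ matrix $A$, put
$$f_A(w)=f(w)-f(x)+A(w-x).$$
The map $(A,w)\mapsto f_A(w)$ is a submersion where $w\ne x$, and $Df(x)+A$ has rank $k$ for almost every $A$. By transversality, $0$ is a regular value of $f_A$ for almost every $A$. Choose such an $A$ so small that $f_A$ has no zero on $S^r$. Then $Z=f_A^{-1}(0)$ is a closed complex submanifold of $X$ of codimension $k$. The continuous function
$$\varphi=\min\{\operatorname{dist}(\cdot,Z)^2,\ r^2\}$$
vanishes at $x$ and equals $r^2$ on $S$.

We claim that near each $w$ with $|w|<b$ there is a smooth $\varphi_w\ge\varphi$, equal to $\varphi$ at $w$, whose Laplacian at $w$ is at most $4k$. If $\varphi(w)=r^2$, take the constant $r^2$. Otherwise $w$ has a nearest point $p\in Z$, because $B(w,r)\subset X$. Let $\Pi$ be the orthogonal projection onto $T_pZ$. Let $\gamma$ be a local holomorphic parametrization of $Z$ by $T_pZ$, with $\gamma(0)=p$ and $D\gamma(0)$ the inclusion. Take
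$$\varphi_w(w+h)=|w+h-\gamma(\Pi h)|^2.$$
For a holomorphic map $H$, the Laplacian of $|H|^2$ is $4\|DH\|_{\rm HS}^2$. Here it equals $4\|I-\Pi\|_{\rm HS}^2=4k$ at $h=0$, proving the claim.

Fix $k'>k$. Let $U$ be the harmonic extension to $B(0,b)$ of the boundary values of $\varphi-k'|\cdot|^2/d$. If $\varphi-k'|\cdot|^2/d-U$ had an interior minimum at $w$, then $\varphi_w-k'|\cdot|^2/d-U$ would have a local minimum there. This is impossible, as its Laplacian at $w$ is at most $4k-4k'<0$. The minimum is therefore attained on the boundary and equals zero. Evaluating at $x$ gives
$$-\frac{k'a^2}d\ge U(x)\ge r^2\omega_x(S)-\frac{k'b^2}d.$$
Let $k'$ decrease to $k$. ∎

### B.2 Theorem 3.3

*Proof.* Let $S$ be a compact set of $r$-robust outer samples, and let $|x|=a$ with $u(x)>0$. Since $u<0$ on $S^r$, we have $f(x)\notin f(S^r)$, and Lemma 3.2 applies.

Let $\sigma_a,\sigma_b$ be the uniform probability measures on the spheres. Rotation invariance gives $\int\omega_x\,d\sigma_a(x)=\sigma_b$. Thus
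$$\sigma_b(S)\le\sigma_a(u\le0)+\frac{k(b^2-a^2)}{dr^2}.$$
By inner regularity, the same bound holds for the set $V$ of all robust outer samples. The claim follows from $2\mathcal R_r(u)\ge\sigma_a(u\le0)+1-\sigma_b(V)$.

If $g$ is convex, a subgradient at $f(x)$ gives a complex linear functional $\ell$ with
$$g(\zeta)\ge g(f(x))+\Re\,\ell(\zeta-f(x)).$$
Hence $u(w)>0$ whenever $\ell(f(w))=\ell(f(x))$. We may then apply Lemma 3.2 to the scalar function $\ell\circ f$. ∎

### B.3 Lemma 4.3

*Proof.* Let $G=(G_1,\dots,G_k)$ be as in (1). For each $|v|\le r$, we discard three groups of indices.

*Large increments.* Let $\Phi(v)=(\lambda^{|\alpha|/2}v^\alpha/\sqrt{\alpha!})_\alpha\in\ell^2$. Since $\lambda r^2\le\eta^6$, for $|v|\le r$ we have
$$\|D\Phi(v)h\|^2=e^{\lambda|v|^2}\big(\lambda|h|^2+\lambda^2|\langle h,v\rangle|^2\big)\le2\lambda|h|^2.$$
For $y$ in the unit ball of $\mathbb C^k$, put $X_{y,v}=\Re\langle G(v)-G(0),y\rangle$. Then
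$$\begin{aligned}\mathbb E(X_{y,v}-X_{y',v'})^2&\le\tfrac12\big(|y-y'|\,\|\Phi(v)-\Phi(0)\|+\|\Phi(v)-\Phi(v')\|\big)^2\\&\le2\lambda\big(r^2|y-y'|^2+|v-v'|^2\big).\end{aligned}$$
Compare $X$ with $Y_{y,v}=\sqrt{2\lambda}\,(r\,y\cdot\gamma+v\cdot\gamma')$, where $\gamma,\gamma'$ are independent standard Gaussians in $\mathbb R^{2k}$ and $\mathbb R^{2d}$. Sudakov–Fernique gives
$$\mathbb E\sup_{|v|\le r}|G(v)-G(0)|\le2r\sqrt\lambda(\sqrt k+\sqrt d)\le4\eta^3\sqrt k.$$
By Markov's inequality, the supremum is less than $\eta^2\sqrt{k/8}$ except with probability $12\eta$. In that case, for every $v$, fewer than $k/8$ indices satisfy $|G_j(v)-G_j(0)|>\eta^2$.

*Extreme values.* Each $G_j(0)$ is a standard complex Gaussian, so $|G_j(0)|\notin[\eta,1/\eta]$ has probability at most $2\eta^2$. Fewer than $k/8$ indices have this property, except with probability $16\eta^2\le\eta$.

*Arguments near the slit.* The argument of $e_z(z+v)$ is $\theta(v)=\lambda\Im\langle v,z\rangle$. Discard $j$ if $\arg G_j(0)+\theta(v)$ is within $2\eta$ of $\pi$ modulo $2\pi$.

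If $k=1$, then $|\theta(v)|\le\eta$, so this happens for some $v$ with probability at most $3\eta/\pi$. Suppose $k\ge8$ and some $v$ discards at least $k/4$ indices. Then at least $(k/4)(k/4-1)\ge k^2/32$ ordered pairs $i\ne j$ have $\arg G_i(0)$ and $\arg G_j(0)$ within $4\eta$ of each other. Each pair does so with probability $4\eta/\pi$, so this event has probability at most $128\eta/\pi$. In both cases, except with probability $41\eta$, every $v$ discards fewer than $k/4$ indices.

With probability at least $1-54\eta$, more than $k/2$ indices therefore remain for every $v$. A remaining index satisfies $|G_j(v)/G_j(0)-1|\le\eta$. The argument of $G_j$ thus moves by less than $2\eta$, and $F_j(z+v)\notin(-\infty,0]$. Finally,
$$\eta/2<(1-\eta)\eta e^{-\eta^6/2}\le F_j^*(z+v)\le(1+\eta)/\eta<2/\eta.$$
Hence $F_j$ is typical at $z+v$. ∎

### B.4 Lemma 4.4

*Proof.* Put $s=\lambda^{-1/2}$. For $|z|\le R$, the mean value inequality for $|G_j|^{2d}$ on $B(0,s)$ gives
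$$F_j^*(z)^{2d}\le\frac{e^d}{\operatorname{vol}B(0,s)}\int_{B(0,R+s)}F_j^*(w)^{2d}\,dV(w).$$
The right side does not depend on $z$, and $\mathbb EF_j^*(w)^{2d}=d!$. Summing over $j$ and using $k\,d!\le d^d$, we obtain
$$\mathbb E\max_j\max_{B(0,R)}(F_j^*)^{2d}\le(ed)^d(d+2)^{2d}.$$
By Jensen's inequality, the expected maximum is at most $\sqrt{ed}\,(d+2)\le4d^2$. ∎

### B.5 Lemma 4.5

*Proof.* The set $L=L(F,E)$ is compact, and we may assume it is nonempty. Its last defining condition is equivalent to
$$|e_a(w)/F(w)|\le1/M\qquad\text{for all }a\in E.\tag{2}$$
Suppose $|p(w)|\le\max_L|p|$ for every polynomial $p$. Then $w\in B$, and Taylor approximation extends the inequality to all entire $p$. Taking $p=q\circ F$ for polynomials $q$ shows that $F(w)\in T_n$.

By Runge's theorem, there are polynomials $q_m\to1/\zeta$ uniformly on $T_n$. Take $p=e_a\cdot(q_m\circ F)$ and let $m\to\infty$. This gives (2) at $w$, so $w\in L$. ∎

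### B.6 Proposition 4.6

*Proof.* Center the ball at the origin and put $B=B(0,R_0+r)$. The parameters satisfy
$$r\le1/4,\qquad Me^{-\lambda/32}=\eta/2,\qquad\sqrt\lambda(R_0+r)\le\sqrt{kd}+1\le d+1.$$
When $k=1$ we also have $\lambda rR_0=\eta^3$. Thus Lemma 4.3 applies to every sample. Goodness is an open condition in $(F_1,\dots,F_k,z)$ under locally uniform convergence, and Fubini's theorem gives $\mathbb E\,\mu(\text{not good})\le54\eta$.

(a) By Lemma 4.4 and Markov's inequality,
$$\mathbb E\Big[\mu(\text{not good})+\mathbf 1\{\max_j\max_BF_j^*\ge M\}\Big]\le55\eta<1.$$
Fix a realization for which the bracket is at most $55\eta$. Then $F_j^*<M$ on $B$ for all $j$, and there is a compact set $S\subset K$ of good samples with $\mu(S)\ge1-56\eta$.

Let $O_n$ be the set of $w$ at which more than half of the $F_j$ are typical and take values in the interior of $T_n$. These open sets increase and cover $S^r$. By compactness, we can fix $n$ with
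$$S^r\subset O_n.\tag{3}$$

Take $E=\{w:\operatorname{dist}(w,K)\ge1/2\}$ and $L_j=L(F_j,E)$. Every $w\in S^r$ has distance at least $1/4$ from $E$, so its threshold is at most $\eta/2$. By (3), it belongs to more than half of the $L_j$.

On $E$ the threshold is $M$, so $L_j\cap E=\emptyset$. The complement of $E$ is the disjoint union of the open $1/2$-neighborhoods of $K_+$ and $K_-$. The function equal to $+1$ on the first and $-1$ on the second is therefore holomorphic near $L_j$. By Lemma 4.5 and Oka–Weil, some polynomial $f_j$ approximates it within $1/2$ on $L_j$.

For $z\in S$ and $w\in B(z,r)$, more than half of the numbers $t(z)\Re f_j(w)$ are then positive. Every sample in $S$ is thus $r$-robust for the median.

(b) Fix a realization of $F_1$, a compact set $S\subset K$ of good samples with $\mu(S)\ge1-56\eta$, and $n$ satisfying (3). No global bound on $F_1^*$ is needed. Take $E=\{w:\operatorname{dist}(w,K_-)\ge1/2\}$ and $L=L(F_1,E)$.

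As in (a), $(S\cap K_-)^r\subset L$. The compact set $Q=(S\cap K_+)^r$ lies in $E$, and $F_1^*<2/\eta=M$ on it. Hence $Q\cap L=\emptyset$.

For each $w\in Q$, polynomial convexity gives a polynomial $p$ and a number $\beta$ with $p(w)=1>\beta>\max_L|p|$. Then $\Re(p-\beta)$ is negative on $L$ and positive near $w$. Finitely many of these neighborhoods cover $Q$. Use the corresponding polynomials $p-\beta$, together with the constant $-1$, as outputs. Their maximum readout is negative on $L$ and positive on $Q$. ∎

### B.7 Theorem 4.7

*Proof.* For $2\le k\le7$ we can repeat the output obtained for $k=1$, at the cost of a constant. Assume then that $k=1$ or $k\ge8$, and put
$$\lambda=\frac{9\log(2/\eta)}{b^2-a^2},\qquad r=\min\Big\{\eta^3\sqrt{\frac k{\lambda d}},\ \frac\eta{\lambda b}\Big\}.$$
Then $c_\varepsilon r_*\le r\le(b-a)/4$, and Lemma 4.3 applies to every sample. As in B.6, fix a realization, a compact set $S$ of good samples with $\mu(S)\ge1-56\eta$, and $n$ satisfying (3). Let
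$$s_1=(2/\eta)e^{\lambda(a+r)^2/2},\qquad s_2=(\eta/2)e^{\lambda(b-r)^2/2}.$$
Since $(b-r)^2-(a+r)^2\ge(b^2-a^2)/2$, we have $s_2/s_1\ge(2/\eta)^{1/4}>1$. The sets $D_+=\{|\zeta|\le s_1\}$ and $D_-=T_n\cap\{|\zeta|\ge s_2\}$ are disjoint, and their union has connected complement. Choose a polynomial $q$ within $1/4$ of $\pm1$ on $D_\pm$.

At every point of $(S\cap K_\pm)^r$, more than half of the $F_j$ take values in $D_\pm$. Taylor polynomials within $1/4$ of $q\circ F_j$ on $B(0,b+r)$ are therefore the required outputs.

Conversely, suppose $\mathcal R_r\le\varepsilon$. Theorem 3.3 gives $r^2\le k(b^2-a^2)/((1-2\varepsilon)d)$. We also have $r<(b-a)/2$. Otherwise the balls about $av$ and $bv$ would meet for every unit vector $v$, forcing $\mathcal R_r\ge1/2$. ∎

### B.8 Lemma 5.1

*Proof.* Let $K\subset B(0,R)$. Independently choose $\tau$ uniform in $[R/2,3R/4]$ and $v_1,v_2,\dots$ uniform on the unit sphere. Put $H_i=\{w:\Re\langle w,v_i\rangle>\tau\}$. Define disjoint cells by
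$$C_0=\{z\in K:|z|+r<\tau\},$$
$$C_i=\{z\in K:B(z,r)\subset H_i\ \text{ and }\ B(z,r)\cap\overline{H_j}=\emptyset\text{ for }1\le j<i\}.$$
We have $C_0\subset B(0,3R/4)$ and $C_i\subset B(\tau v_i,\sqrt{R^2-\tau^2})$. So each cell lies in a ball of radius $\sqrt3R/2$.

*Most samples lie in a cell.* Fix $z$ and $\tau$, and put $y=|z|+r-\tau$. If $y<0$, then $z\in C_0$. We claim that for $y>0$ the probability that $z$ lies in no cell is at most $\min\{1,2dr/y\}$.

We may assume $y>2dr$. Then $x_\pm=(\tau\pm r)/|z|$ both lie in $(-1,1)$. Let $p(x)$ be the probability that a real coordinate of $v_1$ exceeds $x$. Almost surely some $\overline{H_i}$ meets $B(z,r)$. For the first such index, the probability that $B(z,r)\subset H_i$ is $p(x_+)/p(x_-)$.

A real coordinate has density $c_d(1-s^2)^{d-3/2}$. Substituting $s=1-(1-x)\theta$ gives
$$p(x)=c_d(1-x)^{d-1/2}\int_0^1\big[\theta(2-(1-x)\theta)\big]^{d-3/2}d\theta.$$
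The integral increases with $x$, since $d\ge2$. Hence
$$\frac{p(x_+)}{p(x_-)}\ge\Big(1-\frac{2r}y\Big)^{d-1/2}\ge1-\frac{2dr}y,$$
which proves the claim.

Now use $\min\{1,2dr/y\}\le\sqrt{2dr/y}$ and average over $\tau$. The probability that $z$ lies in no cell is at most
$$\frac4R\int_0^{R/4}\sqrt{\frac{2dr}y}\,dy\le6\sqrt{\frac{dr}R}.$$
Fix a realization whose cells have total mass at least $1-6\sqrt{dr/R}$.

*Joining the cells.* Let $\delta>0$. For each cell of positive mass, choose a polynomial map $f^{(i)}$ whose classifier has risk at most $\psi(\sqrt3R/2)+\delta$ under $\mu$ conditioned on $C_i$. For other cells choose any map of the same type. By inner regularity, there are compact sets $S_i\subset C_i$, $0\le i\le N$, of samples robust for the respective classifiers, with total mass at least
$$1-6\sqrt{dr/R}-\psi(\sqrt3R/2)-2\delta.$$
For the maximum readout, repeat outputs so that these maps all have the same number.

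Start with $f=f^{(0)}$ and process $i=N,\dots,1$. The compact set $S_i^r$ lies in $H_i$, while $S_0^r\cup\bigcup_{j>i}S_j^r$ misses $\overline{H_i}$. Their images under $w\mapsto\langle w,v_i\rangle$ lie in two disjoint closed rectangles. Runge's theorem gives a polynomial $q$ arbitrarily close to $1$ on the first and to $0$ on the second. Replace $f$ by
$$f(w)+q(\langle w,v_i\rangle)\big(f^{(i)}(w)-f(w)\big).$$
The final map can be made arbitrarily close to $f^{(i)}$ on every $S_i^r$. Both readouts are Lipschitz, and the original classifiers are bounded away from zero on these compact sets. All samples in $\bigcup_iS_i$ therefore remain robust. Let $\delta\to0$. ∎

### B.9 Theorem 5.2

*Proof.* Rescale so that $\Delta=1$. The cases $2\le k\le7$ follow from $k=1$ by repeating the output. In the other cases, take the parameters of Proposition 4.6. Then $\psi(R_0)\le56\eta$ and $dr/R_0=\eta^3$. For $R_m=(2/\sqrt3)^mR_0$, Lemma 5.1 gives
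$$\psi(R_m)\le56\eta+6\eta^{3/2}\sum_{j\ge1}(\sqrt3/2)^{j/2}\le56\eta+81\eta^{3/2}\le62\eta<\varepsilon.$$
Every task lies in a ball of radius $R_m$ for some $m$. We have $\lambda\le C\log(d/\varepsilon)$ in setting (a) and $\lambda\le C\log(1/\varepsilon)$ in setting (b). This proves (a), (b) and the upper bounds on the prices.

For the lower bounds, apply Theorem 3.3 with $a=0$, $b=\Delta$ and $r=\Delta/\kappa$. Risk at most $\varepsilon$ requires $\kappa^2\ge(1-2\varepsilon)d/k$, with $k$ replaced by $1$ for convex readouts. ∎

## C Are complex samples necessary?

The dimensional loss does not occur when the samples are real, even if the perturbations are complex. We include the argument, which is of a standard kind, to mark the scope of the lower bound.

**Proposition C.1.** If a task with separation $\Delta$ has $K\subset\mathbb R^d$ and $r<\Delta/(2\sqrt2)$, then $\mathcal R_r(\Re f)=0$ for some polynomial $f$.

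*Proof.* Let $E=\{a\in\mathbb R^d:\operatorname{dist}(a,K)\ge\Delta/2\}$ and $\beta=(\Delta/2-\sqrt2r)^2$. Let $B$ be a closed ball containing $K^r$, and put
$$L=\Big\{w\in B:\ \Big|\exp\Big(-\sum_j(w_j-a_j)^2\Big)\Big|\le e^{-\beta}\text{ for all }a\in E\Big\}.$$
This set is polynomially convex, since it is cut out of a ball by upper bounds on moduli of entire functions.

For $z\in K$, $a\in E$ and $w=z+p+iq$ with real vectors satisfying $|p|^2+|q|^2\le r^2$,
$$\Re\sum_j(w_j-a_j)^2\ge(\Delta/2-|p|)^2-|q|^2\ge\beta.$$
Thus $K^r\subset L$. If $\Re w\in E$, the choice $a=\Re w$ shows that $w\notin L$. So $L$ lies in the two disjoint open tubes over the $\Delta/2$-neighborhoods of $K_+$ and $K_-$. Apply Oka–Weil to the function equal to $\pm1$ on these tubes. ∎

The encoding $z_j=e^{i\pi x_j}$ of $[0,1]^d$ suggested by Barati et al. (2022) also escapes the lower bound when the attack acts on $x$ within the cube. On a half circle, Runge's theorem approximates $\bar z_j=1/z_j$ by polynomials. The Stone–Weierstrass theorem then approximates every continuous classifier on the encoded cube.
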